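# A Log-Correlated Regime for Sparse Gaussian Functional Data and the Minimax Width of Its Confidence Corridors

Claude

*Autonomous unpublished manuscript*

Existing simultaneous confidence corridors (SCCs) for the mean of sparse functional data behave like those for independent regression data, with a Gumbel limit and width of order at least $n^{-2/5}$. We show that precise measurements lead to a different extreme value theory, and we determine the narrowest possible corridor. The mean is twice differentiable, the trajectories are Gaussian and continuously differentiable, and the measurement errors are Gaussian with standard deviation $O(n^{-\kappa})$ for some $\kappa>1/4$. A nondegeneracy condition is imposed, which covers smooth trajectories with at most two visits, and Matérn trajectories of smoothness between $1$ and $3/2$ with any bounded number of visits. On any interior interval, and at any confidence level above $1/2$, the minimax half-width is
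$$\frac{\log n-3\log\log n+O(1)}{4\pi\sqrt{n\,w(x)}},$$
where $w$ is an explicit function. It is attained without knowledge of the covariance, the design density or the noise level. The one-sided maximal deviation of the estimator has a randomly shifted Gumbel limit, and a simulated critical value gives asymptotically exact two-sided coverage. The exponent $1/4$ cannot be lowered.

KEY WORDS: Bramson correction; Extreme value; Generalized least squares; Log-correlated Gaussian field; Minimax lower bound.

## 1. INTRODUCTION

In a longitudinal study each of $n$ subjects is seen a few times, at irregular moments, and one wants to know where the whole population mean curve lies. A simultaneous confidence corridor (SCC) answers this question, and the narrower it is, the more it says. Two problems therefore arise: to find the law of the maximal deviation, and to find how narrow a valid corridor can be.

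Ma, Yang, and Carroll (2012) gave an SCC for sparse functional data using piecewise constant splines. Zheng, Yang, and Härdle (2014) gave a local linear SCC, whose width is $n^{-2/5}$ up to logarithms. They proved that its maximal deviation has the Gumbel limit of Bickel and Rosenblatt (1973), exactly as for independent data, and concluded that dependence within subjects may be ignored. Their corridor does not become narrower in order when the measurement error vanishes, because it treats the variation between subjects as noise.

Later work has concentrated on letting the number of visits grow. Rates were obtained by Li and Hsing (2010), Cai and Yuan (2011) and Zhang and Wang (2016), and for synchronous designs by Berger, Hermann, and Holzmann (2023). Cai and Hu (2024) constructed corridors for all sampling frequencies without normality. For a twice differentiable mean, these results approach the rate $n^{-1/2}$ only with about $n^{1/4}$ visits per subject. With boundedly many visits the rate remains $n^{-2/5}$, also in the recent work of Patilea and Saidi (2026). Wang (2003) and Lin et al. (2004) showed that using the within-subject covariance reduces the variance, by a constant factor at a fixed noise level.

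We consider measurements whose error is small compared with the variation between subjects. A simple count suggests what then changes. Perturb the mean by a bump of width $h$ and height $\delta$. About $nh^2$ subjects have two visits under the bump, and their difference quotients move by about $\delta/h$. The total information is of order $n\delta^2$, whatever $h$ is. Every dyadic scale thus contributes the same amount of error, as in a log-correlated field.

Under the assumptions summarized in the abstract and stated in Section 3, we prove the following.

First, the maximal deviation of a weighted spline estimator follows the extreme value theory of log-correlated fields. The usual critical value $a_h=\sqrt{-2\log h}$ is lowered by $3a_h^{-1}\log a_h$, and the one-sided limit is a Gumbel law with a random shift. This yields an asymptotically exact SCC of width of order $n^{-1/2}\log n$.

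Second, the minimax half-width is determined up to $O(n^{-1/2})$. Its second term, $-3\log\log n$, is the correction found by Bramson (1978) for branching Brownian motion. Korostelev (1993) and Donoho (1994) found the leading constant of the sup-norm minimax risk in ordinary regression. We know of no earlier minimax theorem in which Bramson's correction appears.

The lower bound needs a new argument. A Gaussian prior that stays inside the smoothness class must leave out on the order of $\log\log n$ of the finest scales, which changes the second term. We use a bounded prior instead, and select a near-maximum of the noise from a Gibbs distribution. We then show that the data reveal almost nothing about the position or the sign of the selected point.

Section 2 gives the model and the estimator, and Section 3 the results. Section 4 explains the computation, Section 5 verifies the assumptions in two examples, and Section 6 concludes. The proofs are in the Appendix.

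## 2. MODEL AND METHODOLOGY

The observations are
$$Y_{ij}=m(X_{ij})+\zeta_i(X_{ij})+\sigma_n\varepsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n, \tag{2.1}$$
where $X_{ij}\in[0,1]$, $N_i\le\bar N$, and the $\zeta_i$ are copies of a centered process $\zeta$ with covariance $G$. Write $g[s,t]=\{g(s)-g(t)\}/(s-t)$ and $g[t,t]=g'(t)$. For $\mathbf t=(t_1<\dots<t_k)$, define
$$T_{\mathbf t}g=(g(t_1),g[t_1,t_2],\dots,g[t_{k-1},t_k])^{\mathsf T},\qquad S(\mathbf t)=\operatorname{cov}(T_{\mathbf t}\zeta).$$
Let $T_i$ and $S_i$ correspond to the ordered visit times of subject $i$, and let $D_i$ be the result of applying $T_i$ to that subject's responses.

The corridor is built on a fixed interval $\mathcal J=[a,b]\subset(0,1)$. Take a bandwidth $h=(b-a)/M$ and the grid $x_k=a+kh$, $0\le k\le M$. Put
$$\eta=\exp(-\sqrt{\log n}),\qquad d=h\eta .$$
A subject is *retained* if no two of its visits are closer than $d$. The estimator has three steps.

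*Weights.* Set aside the first $\lfloor\sqrt n\rfloor$ subjects as a pilot sample. Divide $[0,1]$ into $\lceil n^{1/(8\bar N)}\rceil$ equal bins, and call the list of bins containing a subject's ordered visits its *pattern*. Let $\widehat S_i$ be the sample covariance matrix of the vectors $D_l$ of the retained pilot subjects with the same pattern as subject $i$, or zero if there are fewer than two. Put $W_i=(\widehat S_i+\eta\,\mathrm{Id})^{-1}$ for retained subjects outside the pilot sample, and $W_i=0$ for all others.

*Fitting.* Let $V_j$ be the space of cubic splines on $[0,1]$ with simple knots at the multiples of $2^{-j}$. With $J=\lceil(2/5)\log_2n\rceil$, let
$$\widehat g=\arg\min_{g\in V_J}\sum_i(D_i-T_ig)^{\mathsf T}W_i(D_i-T_ig). \tag{2.2}$$

*Smoothing.* For a kernel $K$, write $K_h=h^{-1}K(\cdot/h)$ and $\ell_x(g)=\int K_h(t-x)g(t)\,dt$. Set $\widehat m(x_k)=\ell_{x_k}(\widehat g)$.

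To define a standard error, let
$$A_n(g,\tilde g)=n^{-1}\sum_i(T_ig)^{\mathsf T}W_iT_i\tilde g .$$
Given the data, let $g^*$ be the Gaussian element of $V_J$ with density proportional to $\exp\{-nA_n(g,g)/2\}$, and let $\widehat\sigma(x_k)$ be the standard deviation of $\ell_{x_k}(g^*)$. Extend $\widehat m$ and $\widehat\sigma$ to $\mathcal J$ by linear interpolation. The form $A_n$ is positive definite on $V_J$ with probability tending to one, and the definitions may be completed arbitrarily otherwise.

## 3. MAIN RESULTS

Let $v(\mathbf t)=\min_j(t_{j+2}-t_j)$ be the shortest span of three visits, with $v(\mathbf t)=1$ when $k\le2$. We use the following assumptions.

- (A1) For a fixed $L>0$, $m$ belongs to $\mathcal M=\{m\in C^2[0,1]:\max_{r\le2}\|m^{(r)}\|_\infty\le L\}$.
- (A2) The $X_{ij}$ are iid with a positive, Hölder continuous density $f$ on $[0,1]$. The $N_i$ are iid, with $1\le N_i\le\bar N$ and $\mathrm P(N_1\ge2)>0$.
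- (A3) The $\zeta_i$ are iid centered Gaussian processes with $C^1$ paths, and $\mathrm E\{\zeta'(x)-\zeta'(y)\}^2\le C|x-y|^{2\gamma}$ for some $\gamma\in(0,1]$. The $\varepsilon_{ij}$ are iid $\mathrm N(0,1)$. The numbers of visits, times, trajectories and errors are independent.
- (A4) There are $c>0$ and $\tau\in(0,1)$ such that $\lambda_{\min}\{S(\mathbf t)\}\ge c\,v(\mathbf t)^\tau$ for all $\mathbf t$ with at most $\bar N$ points.
- (A5) $0\le\sigma_n=O(n^{-\kappa})$ for some $\kappa>1/4$.
- (A6) $K\in C^3(\mathbb R)$ is a symmetric probability density supported in $[-1,1]$. The bandwidth satisfies $h=n^{-1/4+o(1)}$ and $nh^4=O(1)$.

Zheng, Yang, and Härdle (2014) also assume a $C^2$ mean, an independent design and Gaussian trajectories. The main departures here are differentiable paths, (A4), and (A5), which replaces their positive lower bound on the noise level. For $\bar N=2$, (A4) is ordinary nondegeneracy. For $\bar N\ge3$ it also requires $\zeta'$ to be rough. Section 5 gives examples.

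The shape of the optimal corridor is governed by
$$w(x)=f(x)^2\,\mathrm E\left[\frac{N(N-1)/2}{\operatorname{var}\{\zeta'(x)\mid\zeta(x),\zeta(X_1),\dots,\zeta(X_{N-2})\}}\right], \tag{3.1}$$
where the variance is computed for fixed times, the expectation is over $N$ and the times, and $N=1$ contributes zero. Lemma A.4 shows that $w$ is finite, positive and Hölder continuous. Define
$$s_n(x)=\frac1{4\pi\sqrt{n\,w(x)}},\qquad c_n=\log n-3\log\log n,\qquad a_h=\sqrt{-2\log h}.$$

**Theorem 3.1.** Assume (A1)–(A6) and $nh^4\to0$. There is a positive random variable $\mathcal Z$, whose law depends only on $G,f,K,\mathcal J$ and the law of $N_1$, such that for every real $z$, uniformly in $m\in\mathcal M$,
$$\mathrm P\left[a_h\left\{\sup_{x\in\mathcal J}\frac{\widehat m(x)-m(x)}{\widehat\sigma(x)}-a_h\right\}+3\log a_h\le z\right]\to\mathrm E\exp(-\mathcal Ze^{-z}).$$
The same holds for $m-\widehat m$. For each $x\in\mathcal J$, $\{\widehat m(x)-m(x)\}/\widehat\sigma(x)$ is asymptotically standard normal.

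Let $\widehat Q(\alpha)$ be the conditional $(1-\alpha)$ quantile of $\max_k|\ell_{x_k}(g^*)|/\widehat\sigma(x_k)$.

**Corollary 3.1.** Under the conditions of Theorem 3.1, for $\alpha\in(0,1)$, the corridor
$$\widehat m(x)\pm\widehat Q(\alpha)\widehat\sigma(x),\qquad x\in\mathcal J, \tag{3.2}$$
covers $m$ with probability tending to $1-\alpha$, uniformly in $m\in\mathcal M$. Uniformly in $x\in\mathcal J$, its half-width is
$$s_n(x)\{c_n-\log(nh^4)+O_p(1)\}.$$

The term $-\log(nh^4)$ is the cost of undersmoothing and may diverge arbitrarily slowly. The next theorem shows that the remaining terms are optimal. Let $q_n(\alpha)$ be the infimum of the numbers $q$ for which some estimator $\widetilde m$ satisfies
$$\inf_{m\in\mathcal M}\mathrm P\{|\widetilde m(x)-m(x)|\le q\,s_n(x)\text{ for all }x\in\mathcal J\}\ge1-\alpha .$$
Here, and in part (ii) below, a procedure may use every feature of the model other than $m$.

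**Theorem 3.2.** Assume (A1)–(A5), and let $0<\alpha<1/2$.

(i) As $n\to\infty$,
$$q_n(\alpha)=\log n-3\log\log n+O(1).$$
The upper bound is attained by $\widehat m$, with $K$ as in (A6) and $h\asymp n^{-1/4}$.

(ii) For each $\epsilon>0$ there is a constant $C$ with the following property for all large $n$. Every measurable corridor $[\underline m,\overline m]$ that covers each $m\in\mathcal M$ on $\mathcal J$ with probability at least $1-\alpha$ satisfies
$$\sup_{m\in\mathcal M}\mathrm P\left\{\sup_{x\in\mathcal J}\frac{\overline m(x)-\underline m(x)}{2s_n(x)}>c_n-C\right\}\ge1-2\alpha-\epsilon .$$

Part (ii) applies to every fixed subinterval of $\mathcal J$ as well. Widening the corridor elsewhere therefore cannot improve either term of $c_n$ on such a subinterval.

The exponent in (A5) is the right one.

**Proposition 3.1.** Assume (A1)–(A4), $0<\alpha<1/2$ and $\sigma_n=n^{-\kappa}$ with $0\le\kappa<1/4$. Then $q_n(\alpha)\ge c\,n^{(1-4\kappa)/10}$ for some $c>0$ and all large $n$.

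## 4. IMPLEMENTATION

Fix a B-spline basis of $V_J$. Let $\mathbf T_i$ and $\mathbf l_k$ represent $T_i$ and $\ell_{x_k}$ in this basis, and put $\mathbf A=\sum_i\mathbf T_i^{\mathsf T}W_i\mathbf T_i$. Then
$$\widehat m(x_k)=\mathbf l_k^{\mathsf T}\mathbf A^{-1}\sum_i\mathbf T_i^{\mathsf T}W_iD_i,\qquad\widehat\sigma(x_k)^2=\mathbf l_k^{\mathsf T}\mathbf A^{-1}\mathbf l_k .$$
The quantile $\widehat Q(\alpha)$ is found by drawing coefficient vectors from $\mathrm N(0,\mathbf A^{-1})$. One admissible grid size for (3.2) is $M=\lceil(b-a)n^{1/4}\log\log n\rceil$. The computation does not use $G$, $f$, $w$, $\sigma_n$, $L$ or the law of $\mathcal Z$.

## 5. EXAMPLES

*Two visits.* Let $N_i=2$, and let $\zeta$ satisfy (A3). By continuity and compactness, (A4) holds if $(\zeta(s),\zeta(t))$, $s\ne t$, and $(\zeta(t),\zeta'(t))$ are always nondegenerate. The model with a nondegenerate random intercept and slope is an example. Let
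$$\nu(x)=\pi^{-1}\big[\operatorname{var}\{\zeta'(x)\mid\zeta(x)\}/G(x,x)\big]^{1/2},$$
which is the Kac–Rice rate at which an individual trajectory crosses the mean curve. The minimax half-width is then
$$\frac{\nu(x)\sqrt{G(x,x)}}{4f(x)\sqrt n}\,\{\log n-3\log\log n+O(1)\}.$$

*Any bounded number of visits.* Let $\zeta$ be stationary with spectral density proportional to $(1+\omega^2)^{-(3+\tau)/2}$, where $0<\tau<1$. This is the Matérn process of smoothness $1+\tau/2$. It satisfies (A3) with $\gamma=\tau/2$, and its reproducing kernel space is the Sobolev space $H^{(3+\tau)/2}$. To verify (A4), it suffices to write each coordinate vector as $T_{\mathbf t}g$, where $g$ has squared norm $O(v^{-\tau})$ in this space and $v=v(\mathbf t)$.

For the first coordinate, take $g=1$ on $[0,1]$. For the others we construct $g'$, then integrate from $t_1$ and cut off smoothly outside $[0,1]$. A smooth bump of unit height and width $u\le2$ has squared $H^{(1+\tau)/2}$ norm $O(u^{-\tau})$. If $[t_j,t_{j+1}]$ has length at least $v/2$, take a bump that fills this interval and has average one on it. Otherwise, any adjacent interval is longer than $v/2$. In that case take a bump equal to one on $[t_j,t_{j+1}]$ and vanishing at distance $v/2$ from it, and cancel its averages on the adjacent intervals by bumps of the first kind. This proves (A4) for every $\bar N$.

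Both assumptions remain valid after adding any independent Gaussian process satisfying (A3).

## 6. DISCUSSION

In the regime studied here, dependence among repeated measurements determines the rate, the shape and the critical value of the best corridor. Its width is proportional to $1/f(x)$ for two visits, in place of the familiar $1/\sqrt{f(x)}$, because the leading information comes from close pairs.

The results are asymptotic, and we report no numerical study. We have not identified the bounded term in Theorem 3.2 or treated the endpoints of $[0,1]$. For the two-sided deviation we prove tightness and exact calibration, but not a limit law. Three or more visits with $\gamma=1$ are also outside our assumptions: then $\operatorname{var}\{\zeta'(x)\mid\zeta(x),\zeta(y)\}=O(|x-y|^2)$, and (3.1) is infinite.

## APPENDIX A

### A.1 Preliminaries

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $m\in\mathcal M$ or $x\in\mathcal J$. For a bilinear form $B$, write $B(g)=B(g,g)$. For $d\ge0$, let
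$$|g|_d^2=\int_0^1g^2+\iint_{[0,1]^2,\ |s-t|\ge d}g[s,t]^2\,ds\,dt .$$
Thus $|\cdot|_0$ is the norm of $\mathcal H=H^{1/2}(0,1)$. We use the standard inequalities
$$|g|_0^2\lesssim\|g\|_2\|g\|_{H^1},\qquad|g|_d^2\lesssim d^{-1}\|g\|_2^2,\qquad\iint_{|s-t|<d}g[s,t]^2\le2d\|g'\|_2^2, \tag{A.1}$$
valid for $0<d\le1$, and three known results. Put $\mu_P=\sqrt2\log P-\frac3{2\sqrt2}\log\log P$.

**Lemma A.1** (Ding, Roy, and Zeitouni 2017, Proposition 1.1 and Theorems 1.2–1.4, in dimension one). For each $P\ge3$, let $(\varphi_k)_{0\le k<P}$ be a centered Gaussian vector with
$$\left|\operatorname{cov}(\varphi_k,\varphi_l)-\log\frac P{1+|k-l|}\right|\le C_1. \tag{A.2}$$

(i) The variables $\max_k\varphi_k-\mu_P$ are tight. For $z\ge1$, $\mathrm P(\max_k\varphi_k\ge\mu_P+z)\le Ce^{-z}$, where $C$ depends only on $C_1$.

(ii) Suppose also that $\operatorname{cov}(\varphi_k,\varphi_l)-\log P$ converges to a function of $k-l$, uniformly for bounded $|k-l|$. Suppose further that $\operatorname{cov}(\varphi_k,\varphi_l)-H(k/P,l/P)\to0$ uniformly on $|k-l|\ge\epsilon P$ for every $\epsilon>0$, where $H$ is continuous off the diagonal. Then $\mathrm P(\max_k\varphi_k-\mu_P\le z)\to\mathrm E\exp(-Ze^{-\sqrt2z})$ for a positive random variable $Z$.

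**Lemma A.2** (Tropp 2012, Theorem 1.1). Let $\mathbf B$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$. Suppose the eigenvalues of $\mathrm E\mathbf B$ lie in $[\lambda_-,\lambda_+]$. For $0<u<1$,
$$\mathrm P\{\lambda_{\max}(\mathbf B)\ge(1+u)\lambda_+\}\le re^{-u^2\lambda_+/(3R)},\qquad\mathrm P\{\lambda_{\min}(\mathbf B)\le(1-u)\lambda_-\}\le re^{-u^2\lambda_-/(2R)}.$$

**Lemma A.3** (see Schumaker 2007, Chapters 4 and 6). There are linear projections $\Pi_j$ onto $V_j$ with $\|(g-\Pi_jg)^{(r)}\|_2\lesssim2^{-j(r'-r)}\|g^{(r')}\|_2$ for $0\le r\le r'\le2$. If $g=\sum_k\beta_kb_{jk}$ in the B-spline basis of $V_j$, then
$$\sum_k\beta_k^2\lesssim2^j\|g\|_2^2,\qquad\|g^{(r)}\|_\infty\lesssim2^{rj}\max_k|\beta_k|\quad(r\le2).$$

Rescaling each knot interval and using equivalence of norms on polynomials also gives
$$\|g\|_{H^1}\lesssim2^{j/2}|g|_0,\qquad\|g\|_\infty+\|g'\|_\infty\lesssim2^j|g|_0,\qquad g\in V_j. \tag{A.3}$$

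### A.2 Proof of Theorem 3.1

The proof has four parts.

(I) The Fisher information is a weighted $H^{1/2}$ form plus a term of lower order (Lemma A.4).

(II) Its inverse has a logarithmic kernel (Lemma A.5).

(III) Discarding close visits, restricting to splines and estimating the weights change this kernel by $o(1)$ (Lemmas A.6 and A.7).

(IV) Lemma A.1 then applies to the studentized error.

Consider a generic subject with unordered times $X_1,\dots,X_N$. Let $T,S,v$ correspond to these times, and let $\Delta$ be their smallest spacing, with $\Delta=1$ if $N=1$. Define
$$I_d(g,\tilde g)=\mathrm E\{1(\Delta\ge d)(Tg)^{\mathsf T}S^{-1}T\tilde g\},\qquad I=I_0 .$$
Put $\Lambda=v^{-\tau}$, so that $\|S^{-1}\|\lesssim\Lambda$. Fix $p\in(1,2)$ with $p\tau<1$. Given one visit time, $\mathrm P(v<u)\lesssim u^2$. Given two, $\mathrm P(v<u)\lesssim u$. Hence
$$\mathrm E(\Lambda^{2p}\mid N,X_1)\lesssim1,\qquad\mathrm E(\Lambda^p\mid N,X_1,X_2)\lesssim1. \tag{A.4}$$

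**Lemma A.4.** Assume (A2)–(A4).

(i) Uniformly for small $d\ge0$,
$$I_d(g)\asymp|g|_d^2,\qquad\mathrm E\{1(\Delta\ge d)\Lambda^p|Tg|^2\}\lesssim|g|_d^2,$$
and $(I-I_d)(g)\lesssim d\|g'\|_2^2+d^{1-1/p}|g|_0^2$ for $g\in H^1$.

(ii) There are $\delta\in(0,1)$ and a bounded function $w(s,t)$, with $w(x,x)=w(x)\gtrsim1$ and $|w(s,t)-w(x)|\lesssim(|s-x|+|t-x|)^\delta$, such that
$$I(g,\tilde g)=\iint w(s,t)\,g[s,t]\,\tilde g[s,t]\,ds\,dt+\mathcal R(g,\tilde g),\qquad|\mathcal R(g,\tilde g)|\lesssim\|g\|_-\|\tilde g\|_- .$$
Here $\|g\|_-^2=\|g\|_2^2+\iint g[s,t]^2|s-t|^\delta\,ds\,dt$.

*Proof.* (i) We have $|Tg|^2\le\sum_jg(X_j)^2+\sum_{j<k}g[X_j,X_k]^2$. Conditioning on the times in each term and using (A.4) gives the upper bounds in the display.

Conversely, $S$ is bounded, and $g(X_1)$ and $g[X_1,X_2]$ are combinations of the entries of $Tg$ with bounded coefficients. The event $\Delta\ge d$ has conditional probability at least $1/2$ given $X_1$, and also given $X_1,X_2$ with $|X_1-X_2|\ge d$. This gives the lower bound.

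For $I-I_d$, consider the term $g[X_j,X_k]^2$. The region $|X_j-X_k|<d$ contributes $O(d\|g'\|_2^2)$ by (A.1). Outside it, $\Delta<d$ has conditional probability $O(d)$, and Hölder's inequality with (A.4) gives the factor $d^{1-1/p}$. The latter argument also handles $g(X_j)^2$.

(ii) Expand $(Tg)^{\mathsf T}S^{-1}T\tilde g$. The diagonal terms belonging to difference quotients give the double integral, with
$$w(s,t)=f(s)f(t)\,\mathrm E\left\{\tbinom N2\,\omega(s,t)\right\}.$$
Here $\omega(s,t)$ is the diagonal entry of $S^{-1}$ belonging to $\zeta[s,t]$ in the configuration $s,t,X_1,\dots,X_{N-2}$, and is zero if another visit lies between $s$ and $t$.

Since $\zeta[s,t]=\int_0^1\zeta'(s+u(t-s))\,du$, the matrix $S(\mathbf t)$ is $\gamma$-Hölder in $\mathbf t$, and (A4) extends to configurations with a repeated point. A diagonal entry of a precision matrix is the reciprocal of the conditional variance given the other coordinates. Therefore $w(x,x)$ equals (3.1) and is bounded below. By (A.4), $w(s,t)$ is bounded above.

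Put $u=|s-x|+|t-x|$, and let $\Lambda,\Lambda'$ belong to the configurations containing $(s,t)$ and $(x,x)$. If no other visit is within $u$ of $x$, the pair has the same position in both orderings, so
$$|\omega(s,t)-\omega(x,x)|\lesssim\min(\Lambda+\Lambda',\Lambda\Lambda'u^\gamma)\le(\Lambda+\Lambda')^pu^{\gamma(p-1)}.$$
The remaining event has probability $O(u)$ and contributes $O(u^{1-1/p})$ by Hölder's inequality. This proves the continuity bound for small $\delta$.

Every other term in the expansion is at most a constant times $\Lambda$ times two factors. Each factor is a value or a difference quotient, and they are never quotients over the same pair. Let $q<2$ be conjugate to $2p$, and set
$$g^\sharp(y)=|g(y)|+\Big(\int|g[y,t]|^q\,dt\Big)^{1/q}.$$
The two factors share at most one time, and are independent given that time. Hölder's inequality and the first bound in (A.4) show that the expected term is $O(\|g^\sharp\|_2\|\tilde g^\sharp\|_2)$. A further application of Hölder's inequality gives $\|g^\sharp\|_2\lesssim\|g\|_-$ once $\delta q/(2-q)<1$. □

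Put $\rho(x)=\{2\pi^2w(x)\}^{1/2}$. Let $e_x\in\mathcal H$ represent the functional $\rho(x)\ell_x$, so that $I(e_x,g)=\rho(x)\ell_x(g)$ for all $g\in\mathcal H$. Write
$$U_0=-\log|\cdot|,\qquad U_h=K_h*U_0,\qquad u_{x,h}=U_h(\cdot-x),\qquad\Psi=K*K*U_0 .$$
Note that $\Psi(y)=-\log|y|+o(1)$ as $|y|\to\infty$. The next proof uses the classical device of freezing the coefficient. For decompositions of log-correlated fields in a similar spirit, see Junnila, Saksman, and Webb (2019).

**Lemma A.5.** Assume (A2)–(A4), with $K$ as in (A6). For small $h$ and $x\in\mathcal J$, we have $e_x=(u_{x,h}-z_{x,h})/\rho(x)$, where $\|u_{x,h}\|_{H^1}\lesssim h^{-1/2}$ and the $z_{x,h}$ lie in a fixed compact subset of $\mathcal H$. There is a continuous $F$ such that, uniformly on $\mathcal J^2$ as $h\to0$,
$$I(e_x,e_y)=\log(1/h)+\Psi\{(x-y)/h\}+F(x,y)+o(1). \tag{A.5}$$

*Proof.* The function $U_h$ is even and $|U_h'(t)|\lesssim(|t|+h)^{-1}$. This gives the $H^1$ bound, and also $|U_h[s,t]|\lesssim|U_0[s,t]|$ and $|U_h|\lesssim1+|U_0|$.

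The operator $u\mapsto\mathrm{p.v.}\int_{\mathbb R}\{u(s)-u(t)\}(s-t)^{-2}dt$ has Fourier multiplier $\pi|\omega|$, so it maps $U_h$ to $\pi^2K_h$. Symmetrizing, for $u=u_{x,h}$ we get
$$\iint_{[0,1]^2}u[s,t]g[s,t]=2\pi^2\ell_x(g)-2\int_0^1g\,\beta_{x,h},\qquad\beta_{x,h}(s)=\int_{\mathbb R\setminus[0,1]}\frac{u(s)-u(t)}{(s-t)^2}\,dt .$$
Since $x$ stays away from $0$ and $1$,
$$|\beta_{x,h}(s)|\lesssim1+\big|\log|s-x|\big|+|\log s|+|\log(1-s)|.$$
By Lemma A.4, $I(u_{x,h},g)=\rho(x)^2\ell_x(g)+r_{x,h}(g)$, where
$$r_{x,h}(g)=-2w(x)\int g\,\beta_{x,h}+\iint\{w(s,t)-w(x)\}u[s,t]g[s,t]+\mathcal R(u,g).$$

The function $U_0[s,t]$ is homogeneous of degree $-1$, with only logarithmic singularities away from the origin. Thus both
$$U_0[s,t]^2|s-t|^\delta\quad\text{and}\quad U_0[s,t]^2(|s|+|t|)^{2\delta}|s-t|^{-\delta}$$
are locally integrable, and their translates are uniformly integrable. Apply Vitali's theorem on the compact set $\mathcal J\times[0,h_0]$, which includes $h=0$. The first function shows that $(x,h)\mapsto u_{x,h}$ is continuous in $\|\cdot\|_-$. The second, together with the Cauchy–Schwarz inequality and the bounds on $\beta_{x,h}$ and $\mathcal R$, shows that $(x,h)\mapsto r_{x,h}$ is continuous in the dual norm.

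Define $z_{x,h}\in\mathcal H$ by $I(z_{x,h},\cdot)=r_{x,h}$. Since $\|\cdot\|_-\le|\cdot|_0$, it depends continuously on $(x,h)$. This proves the decomposition and the compactness. Expanding the inner product gives
$$I(e_x,e_y)=\frac{\rho(x)}{\rho(y)}\ell_x(u_{y,h})+\frac{I(z_{x,h},z_{y,h})-r_{y,h}(u_{x,h})}{\rho(x)\rho(y)}.$$
The last fraction converges uniformly to a continuous function. Moreover, $\ell_x(u_{y,h})=\log(1/h)+\Psi\{(x-y)/h\}$, which is $O(1+|\log|x-y||)$. Its product with $\rho(x)/\rho(y)-1=O(|x-y|^\delta)$ therefore also converges uniformly to a continuous function. □

**Lemma A.6.** Assume (A2)–(A4), with $K$ as in (A6).

(i) Under (A6), with $d$ and $J$ as in Section 2, the inner products of the representers of $\rho(x)\ell_x$ in $(V_J,I_d)$ have the expansion (A.5).

(ii) If $2^jh\asymp1$, the inner products of the representers $e_x^j$ in $(V_j,I)$ have that expansion with error $O(1)$, and $\|e_x^j\|_{H^1}\lesssim2^{j/2}$.

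*Proof.* By Lemma A.3 and (A.1),
$$|u_{x,h}-\Pi_ju_{x,h}|_0\lesssim(2^jh)^{-1/2}. \tag{A.6}$$
The representer in a subspace is the orthogonal projection of the representer in the whole space. Projecting two vectors changes their inner product by the inner product of the two residuals.

In (ii), the residuals are bounded by (A.6), and so is $|e_x^j-\Pi_ju_{x,h}/\rho(x)|_0$. Now (A.3) and $\|\Pi_ju_{x,h}\|_{H^1}\lesssim h^{-1/2}$ prove (ii).

For (i), put $d_1=\sqrt{dh}$. Uniformly in $x$,
$$(I-I_{d_1})(e_x)\to0. \tag{A.7}$$
For the component $u_{x,h}$ this follows from Lemma A.4(i), since $|u_{x,h}|_0^2\lesssim\log n$ by (A.5). For $z_{x,h}$ it follows from dominated convergence and compactness.

Next let $g\in L^2$, and put $\mathcal D(s)=\int_{|r-s|\ge d}g[s,r]^2dr$. For $|s-t|\le d$, compare both $g(s)$ and $g(t)$ with $g(r)$, and average over $2d\le|r-s|\le3d$. This gives
$$\{g(s)-g(t)\}^2\lesssim d\{\mathcal D(s)+\mathcal D(t)\}.$$
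Let $\bar g(s)$ be the average of $g$ over $[(1-d)s,(1-d)s+d]$. The last inequality and (A.1) yield
$$\|g-\bar g\|_2^2\lesssim d|g|_d^2,\qquad\|\bar g'\|_2^2\lesssim d^{-1}|g|_d^2,\qquad|\bar g|_0\lesssim|g|_d .$$
Consider the five quantities
$$\rho(x)\ell_x(g),\qquad I(e_x,\bar g),\qquad I_{d_1}(e_x,\bar g),\qquad I_{d_1}(e_x,g),\qquad I_d(e_x,g).$$
Consecutive ones differ by $o(1)|g|_d$. The first difference is $\rho(x)\ell_x(g-\bar g)=O(\sqrt{d/h})|g|_d$. The third is $O(\sqrt{d\log n/d_1})|g|_d$ by (A.1). The second and fourth are controlled by (A.7) and the Cauchy–Schwarz inequality.

Hence the representer $\tilde e_x$ in $(L^2,I_d)$ satisfies $|\tilde e_x-e_x|_d\to0$. Since $I_d(\tilde e_x,e_y)=I(e_x,e_y)$,
$$I_d(\tilde e_x,\tilde e_y)=I(e_x,e_y)+(I-I_d)(e_x,e_y)+I_d(\tilde e_x-e_x,\tilde e_y-e_y)=I(e_x,e_y)+o(1).$$
Finally, the $|\cdot|_d$ distance from $\tilde e_x$ to $V_J$ tends to zero uniformly. This follows from (A.6), compactness of the $z_{x,h}$, and density of $\bigcup_jV_j$ in $\mathcal H$. Projecting onto $V_J$ proves (i). □

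Let $\mathcal F$ be generated by the pilot data and all visit times. Let $S_i^\circ$ be the covariance of $D_i$ given the times, and define $B_n$ as $A_n$ with $W_iS_i^\circ W_i$ in place of $W_i$.

**Lemma A.7.** Under (A1)–(A6), with probability tending to one uniformly in $m$, we have $W_i\le S_i^{-1}$ for all $i$ and
$$(1-C\eta^{p-1})I_d\le B_n\le A_n\le(1+C\eta^{p-1})I_d\quad\text{on }V_J .$$

*Proof.* There are $O(n^{1/8})$ possible patterns, each of probability at least $cn^{-1/8}$. A subject is discarded with probability $O(d)$. With probability tending to one, every pattern therefore has at least $cn^{3/8}$ retained pilot subjects.

Given the times, their vectors $D_l$ are independent and Gaussian. Within a pattern, the means $T_lm$ and the matrices $S_l$ vary by at most a negative power of $n$. Also $\|S_l^\circ-S_l\|\lesssim\sigma_n^2/d^2$, which is at most a negative power of $n$ by (A5) and (A6). By Chebyshev's inequality and a union bound, all first and second sample moments are within $n^{-1/16}$ of their expectations, with probability tending to one. On this pilot event, $\|\widehat S_i-S_i\|\le n^{-c}$ for some $c>0$, whatever the times of subject $i$.

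Since $\eta\gg n^{-c}$, every retained nonpilot subject then satisfies
$$S_i\le S_i^\circ\le W_i^{-1}\le S_i+2\eta\,\mathrm{Id}.$$
Thus $W_iS_i^\circ W_i\le W_i\le S_i^{-1}$, and these three matrices differ in norm by at most a constant times $\min(\Lambda_i,\eta\Lambda_i^2)\le\eta^{p-1}\Lambda_i^p$. By Lemma A.4(i), the expectations of $A_n$ and $B_n$ given the pilot sample are $\{1+O(\eta^{p-1})\}I_d$.

For a retained subject and $g\in V_J$, $|T_ig|^2\lesssim d^{-2}\|g\|_\infty^2\lesssim d^{-2}2^JI_d(g)$. In an $I_d$-orthonormal basis, each summand of $A_n$ or $B_n$ therefore has norm at most $C2^J/(n\eta d^2)=n^{-1/10+o(1)}$. Lemma A.2 completes the proof. □

*Proof of Theorem 3.1.* Given $\mathcal F$, $\widehat g$ is Gaussian. Its mean $g_0$ is the $A_n$-orthogonal projection of $m$ onto $V_J$, and its covariance matrix is $n^{-1}A_n^{-1}B_nA_n^{-1}$. By Lemma A.3 and (A.1), $|m-\Pi_Jm|_0^2\lesssim2^{-3J}$. Since $W_i\le S_i^{-1}$, Markov's inequality gives
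$$A_n(g_0-\Pi_Jm)\le A_n(m-\Pi_Jm)=O_p(n^{-6/5}).$$
The functional $\ell_x$ has norm $O(\sqrt{\log n})$ on both $(V_J,A_n)$ and $\mathcal H$. Consequently,
$$\max_k|\ell_{x_k}(g_0)-m(x_k)|\le Lh^2/2+o_p(n^{-1/2}). \tag{A.8}$$

Put $t=\log(1/h)$. Lemmas A.6(i) and A.7 show that, with probability tending to one,
$$n\rho(x_k)\rho(x_l)\operatorname{cov}\{\ell_{x_k}(g^*),\ell_{x_l}(g^*)\mid\mathcal F\}=t+\Psi(k-l)+F(x_k,x_l)+o(1)$$
uniformly in $k,l$. In particular, uniformly on $\mathcal J$,
$$\widehat\sigma(x)=2a_hs_n(x)\{1+O(a_h^{-2})\}. \tag{A.9}$$

Let $\varphi_k=\sqrt t\,\ell_{x_k}(g^*)/\widehat\sigma(x_k)$. This vector satisfies (A.2) with $P=M+1$. Its covariance is $t+\Psi(k-l)-\Psi(0)+o(1)$ for bounded $|k-l|$. For $|x_k-x_l|$ bounded away from zero, it is $-\log|x_k-x_l|+F(x_k,x_l)+o(1)$.

The covariances $I(e_{x_k},e_{x_l})$, normalized in the same way, define for every large $M$ a deterministic array with the same expansions. Substituting our conditional arrays along any subsequence preserves the hypotheses of Lemma A.1(ii). So the conditional law of $\max_k\varphi_k-\mu_P$ has the same limit as for that array, and this limit does not involve $m$ or $\sigma_n$.

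By Lemma A.7, $g^*$ can be realized as $\widehat g-g_0$ plus a conditionally independent Gaussian element, whose covariance is at most $C\eta^{p-1}$ times that of $g^*$. The studentized maximum of this extra element is $O_p\{(\eta^{p-1}\log n)^{1/2}\}=o_p(a_h^{-1})$. On each grid cell a ratio of two linear functions is monotone, and $m$ is within $Lh^2$ of its linear interpolant. With (A.8) and (A.9), this gives, for either sign,
$$\sup_{\mathcal J}\frac{\pm(\widehat m-m)}{\widehat\sigma}=\frac{\max_k(\pm\varphi_k)}{\sqrt t}+\frac{O_p(\sqrt nh^2)+o_p(1)}{a_h}. \tag{A.10}$$
So far only (A1)–(A6) have been used, and all bounds are uniform in $m$.

Since $a_h^2=2t$ and $\log P-t$ converges,
$$a_h\left(\frac{\max_k\varphi_k}{\sqrt t}-a_h\right)+3\log a_h=\sqrt2\Big(\max_k\varphi_k-\mu_P\Big)+\text{constant}+o(1). \tag{A.11}$$
When $nh^4\to0$ the stated limit follows, with the constant absorbed into $\mathcal Z$.

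At a fixed $x$, the studentized error is, up to $o_p(1)$, a convex combination of two adjacent variables $\varphi_k/\sqrt t$. These are conditionally standard normal with correlation tending to one, which proves the last assertion. □

*Proof of Corollary 3.1.* The variable $\max_k|\varphi_k|$ equals one of the two one-sided maxima. It is therefore tight around $\mu_P$. Its conditional probability of lying in any interval is at most the sum of the two one-sided probabilities. Since the one-sided limit law is continuous, this sum tends to zero uniformly over intervals of length $o(1)$. The remainder in (A.10) thus changes the coverage probability by $o(1)$.

Tightness and (A.11) also give $\widehat Q(\alpha)=a_h-\{3\log a_h+O_p(1)\}/a_h$. By (A.9), the half-width is $s_n(x)\{4t-3\log t+O_p(1)\}$, as claimed. □

### A.3 Proof of Theorem 3.2

We first show that a Gibbs sample at a fixed temperature is a near-maximum. Exponential bounds on the number of near-maxima are known for the planar free field (Ding and Zeitouni 2014). The following proof needs only (A.2).

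**Lemma A.8.** Let $(\varphi_k)$ satisfy (A.2). Given $\varphi$, draw $(k^*,s^*)$ from $\{0,\dots,P-1\}\times\{-1,1\}$ with probabilities proportional to $\exp(10s\varphi_k)$. For every $\epsilon>0$ there is $y_0$ such that
$$\mathrm P(s^*\varphi_{k^*}<\mu_P-y_0)\le\epsilon\quad\text{for all large }P .$$

*Proof.* Let $y=r\log2$ with $r$ a large integer. Let $\chi$ be an independent stationary centered Gaussian sequence with covariance $\max[\log\{2^r/(1+|i-i'|)\},0]$. It exists by Pólya's criterion. The vector
$$\varphi_i'=\varphi_{\lfloor i/2^r\rfloor}+\chi_i,\qquad0\le i<2^rP,$$
satisfies (A.2) with a constant independent of $r$. The variables $\chi_{k2^r}$ are independent $\mathrm N(0,y)$.

Suppose more than $e^{9y}$ indices satisfy $\varphi_k\ge\mu_P-y$. Since $\mathrm P(\chi_0\ge4y)\gtrsim y^{-1/2}e^{-8y}$, with conditional probability at least $1/2$ we then have
$$\max_i\varphi_i'\ge\mu_P+3y\ge\mu_{2^rP}+y .$$
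By Lemma A.1(i), the supposition has probability $O(e^{-y})$. The same holds for $-\varphi$.

Take a union bound over the multiples $y\ge y_0$ of $\log2$. Outside an event of probability $O(e^{-y_0})$, the pairs with $s\varphi_k<\mu_P-y_0$ have total weight at most
$$C\sum_{y\ge y_0}e^{9y}e^{10(\mu_P-y)}\lesssim e^{10\mu_P-y_0}.$$
The sum of all weights is at least $\exp(10\max_k\varphi_k)$, and $\max_k\varphi_k-\mu_P$ is tight. The claim follows on taking $y_0$ large. □

Next we construct a bounded prior that is nearly invariant under the relevant shifts. It uses the cosine-squared density familiar from the bounded normal mean problem (Bickel 1981). Write $\mathrm{TV}$ for the total variation distance between laws.

**Lemma A.9.** For every $R\ge1$ and $j\ge0$ there is a random $\theta\in V_j$ such that $\max_{r\le2}\|\theta^{(r)}\|_\infty\le C_0R4^j$ and
$$\mathrm{TV}(\theta+g,\theta)\le C_0R^{-1}2^{-j/2}\|g\|_{H^1},\qquad g\in V_j .$$
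The constant $C_0$ is absolute.

*Proof.* Take $\theta=R\sum_{i\le j}2^{j-i}\sum_k\vartheta_{ik}b_{ik}$, where the $\vartheta_{ik}$ are iid with density $\cos^2(\pi u/2)$ on $[-1,1]$. The first bound follows from Lemma A.3.

Write $g=\sum_{i\le j}g_i$, with $g_0=\Pi_0g$ and $g_i=(\Pi_i-\Pi_{i-1})g$ for $i\ge1$. The B-spline coefficients of $g_i$ have sum of squares $O(2^{-i}\|g\|_{H^1}^2)$. Shifting one $\vartheta_{ik}$ by $u$ costs $O(u^2)$ in squared Hellinger distance, which is subadditive over independent coordinates. Hence
$$\mathrm{TV}(\theta+g,\theta)^2\lesssim R^{-2}\sum_{i\le j}4^{i-j}2^{-i}\|g\|_{H^1}^2\lesssim R^{-2}2^{-j}\|g\|_{H^1}^2.\qquad\square$$

For the rest of the lower bound, fix a kernel as in (A6). Let $x_0,\dots,x_{2^j}$ be the equally spaced grid on the middle half of $\mathcal J$, and let $h$ be its spacing. Let $\Gamma$ be a standard Gaussian element of $(V_j,I)$, and put
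$$\varphi_k=\rho(x_k)\ell_{x_k}(\Gamma)=I(e_{x_k}^j,\Gamma).$$
By Lemma A.6(ii), this vector satisfies (A.2) with $P=2^j+1$. Draw $(k^*,s^*)$ as in Lemma A.8, and take $\theta$ independently from Lemma A.9.

The next lemma is the key step. It uses the fact that a Gaussian measure tilted by a function with small gradient is close in transport distance to the original measure. See Eldan (2018) for this idea, and Khudiakova, Maas, and Pedrotti (2024) for the diffusion coupling.

**Lemma A.10.** The sign $s^*$ is uniform and independent of $k^*$. The joint law of $(k^*,s^*)$ and $\theta+\Gamma$ is within $C/R$ in total variation of the product of their laws. The constant $C$ does not depend on $R$ or $j$.

*Proof.* The first assertion follows from the symmetry $\Gamma\mapsto-\Gamma$.

Let $\pi_{k,s}(\Gamma)$ be the probability of drawing $(k,s)$. Given this draw, $\Gamma$ has density proportional to $\pi_{k,s}$ with respect to the standard Gaussian law. In the inner product $I$,
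$$\nabla\log\pi_{k,s}=10\Big(se_{x_k}^j-\sum_{l,s'}\pi_{l,s'}\,s'e_{x_l}^j\Big).$$
This vector field is Lipschitz. By Lemma A.6(ii), its $H^1$ norm is everywhere at most $C2^{j/2}$.

Drive the two diffusions
$$d\Xi_u=\{-\Xi_u+\nabla\log\pi_{k,s}(\Xi_u)\}\,du+\sqrt2\,d\mathcal B_u,\qquad d\Xi_u'=-\Xi_u'\,du+\sqrt2\,d\mathcal B_u$$
by the same Brownian motion in $(V_j,I)$, independently of $\theta$. Start each in its stationary law. These laws are, respectively, the conditional and the unconditional law of $\Gamma$. Subtracting the equations gives
$$\|\Xi_u-\Xi_u'\|_{H^1}\le e^{-u}\|\Xi_0-\Xi_0'\|_{H^1}+C2^{j/2}.$$
Apply Lemma A.9 conditionally on the diffusions, and let $u\to\infty$. The conditional and unconditional laws of $\theta+\Gamma$ are then within $C/R$ of each other. Averaging over $(k,s)$ finishes the proof. □

*Proof of Theorem 3.2.* We first prove (ii), allowing randomized corridors. Since noise can be added to the data, we may take $\sigma_n=0$. We may also clip the corridor to $[-L,L]$. Fix $R$, and let $j$ be the largest integer with $C_0R4^j\le L\sqrt n$. Then
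$$2\sqrt2\,\mu_P=c_n+O(1), \tag{A.12}$$
where the bounded term depends on $R$. Restrict $m$ to $V_j\cap\mathcal M$.

*Reduction to a Gaussian shift.* Choose $c>0$ with $1/2-c>1/(2p)$. By (A.4), $\max_i\Lambda_i\le n^{1/2-c}$ with probability tending to one. Consider the forms
$$n^{-1}1(\Lambda_i\le n^{1/2-c})(T_ig)^{\mathsf T}S_i^{-1}T_ig,\qquad g\in V_j .$$
Their expectations sum to at most $I$. By (A.3), each has norm $O(4^jn^{-1/2-c})=O(n^{-c})$ relative to $I$. Lemma A.2 shows that, with probability tending to one,
$$\sum_i(T_ig)^{\mathsf T}S_i^{-1}T_ig\le n'I(g)\quad\text{for all }g\in V_j,\qquad n'=n(1+n^{-c/3}). \tag{A.13}$$

Let $\mathcal Y=\sqrt{n'}\,m+\Gamma$, with $\Gamma$ independent of the design. The stacked vector $(T_i\mathcal Y/\sqrt{n'})_i$ has mean $(T_im)_i$. Inequality (A.13) is equivalent to its covariance being at most $\operatorname{diag}(S_1,\dots,S_n)$. On this event, adding suitable independent Gaussian noise reproduces the conditional law of the data. Up to an error $o(1)$ in probability, uniformly in $m$, the corridor is therefore a randomized function of $\mathcal Y$.

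*Failure of a narrow corridor.* Give $m$ the prior law of $\theta/\sqrt{n'}$, which is supported in $\mathcal M$. Then $\mathcal Y=\theta+\Gamma$. Since $K\ge0$, coverage implies that every $\varphi_k$ lies in the observable interval
$$\mathcal C_k=\rho(x_k)\Big[\ell_{x_k}(\mathcal Y-\sqrt{n'}\,\overline m),\ \ell_{x_k}(\mathcal Y-\sqrt{n'}\,\underline m)\Big].$$
Let $\mathcal E$ be the event that $\overline m-\underline m\le2(c_n-C')s_n$ throughout $\mathcal J$. We have $\sqrt n\,\rho s_n=1/(2\sqrt2)$, and $w$ is Hölder continuous. So on $\mathcal E$ each $\mathcal C_k$ has half-length at most $(c_n-C')/(2\sqrt2)+o(1)$.

Choose $y_0$ in Lemma A.8 for the probability $\epsilon/8$. By (A.12), we can choose $C'$ so large that this half-length is less than $\mu_P-y_0$. On $\mathcal E$ there is then, for each $k$, an observable sign $s_k$ such that $\mathcal C_k$ contains no $y$ with $s_ky\ge\mu_P-y_0$. The corridor fails on the event
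$$\mathcal E\cap\{s^*=s_{k^*}\}\cap\{s^*\varphi_{k^*}\ge\mu_P-y_0\}.$$
Under the product law in Lemma A.10, the first two events together have probability $\mathrm P(\mathcal E)/2$. Hence
$$\alpha+o(1)\ge\tfrac12\mathrm P(\mathcal E)-C/R-\epsilon/8 .$$
Taking $R\ge8C/\epsilon$ at the outset gives $\mathrm P(\mathcal E)\le2\alpha+\epsilon/2+o(1)$. This probability is an average over $m\in\mathcal M$, so (ii) follows.

Applying (ii) to corridors $\widetilde m\pm qs_n$, with $\epsilon<1-2\alpha$, gives $q_n(\alpha)\ge c_n-O(1)$.

For the upper bound, use the estimator of Section 2 with $h\asymp n^{-1/4}$. Equations (A.9)–(A.11) and tightness give $\sup_{\mathcal J}|\widehat m-m|/s_n\le c_n+O_p(1)$, uniformly in $m\in\mathcal M$. This proves (i). □

*Proof of Proposition 3.1.* Fix the times of one subject. Let $\Sigma$ be the covariance matrix of the values $\zeta(X_j)$, and let $\Delta_j$ be the distance from $X_j$ to the nearest other visit, or one if there is none. Viewing $T$ as a matrix acting on these values, we have $\Sigma^{-1}=T^{\mathsf T}S^{-1}T$, so $(\Sigma^{-1})_{jj}\lesssim\Lambda/\Delta_j^2$. The variance of $Y_j$ given the other responses is therefore at least $\sigma_n^2+c\Delta_j^2/\Lambda$.

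For a positive semidefinite matrix $\Omega$ of order $N$, $y^{\mathsf T}\Omega y\le N\sum_j\Omega_{jj}y_j^2$. Thus the Kullback–Leibler divergence between the experiments with means $g$ and $0$ is at most a constant times
$$n\,\mathrm E\sum_j\frac{\Lambda\,g(X_j)^2}{\sigma_n^2+\Delta_j^2}\lesssim\frac{n\|g\|_2^2}{\sigma_n}.$$
The last step sums over the possible nearest visits, and uses (A.4) and $\int(\sigma_n^2+u^2)^{-1}du=\pi/\sigma_n$.

Take a bump $g\in\mathcal M$ centered at a point $x\in\mathcal J$, with width $u=(c'\sigma_n/n)^{1/5}$ and height of order $u^2$. For small $c'$, the two laws are less than $1-2\alpha$ apart in total variation. A corridor $\widetilde m\pm qs_n$ that is valid under both must contain both curves with positive probability. Hence $2qs_n(x)\ge g(x)$, and $q\gtrsim\sqrt n\,u^2\asymp n^{(1-4\kappa)/10}$. □
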